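# Eigenvalue stabilization makes a Hebbian memory with noisy multilevel synapses self-correcting

Claude

*Autonomous unpublished manuscript*

## Abstract

Dehaene and Vandewalle gave a local rule, driven by a random signal, that restores the eigenvalues of a weight matrix. The memories, however, reside in the eigenvectors. We show that such a rule protects the entire Hebb matrix once each synapse has a preference for integer values. A network of $n$ neurons stores $\alpha n$ random binary patterns. Each weight diffuses in a fixed even periodic potential, under Gaussian noise whose strength does not depend on $n$. Signals are propagated without error, and order $n$ random probes are used per unit of synaptic time. With probability $1-e^{-cn}$ the memory then survives for a time $e^{cn}$, although no pattern is ever rehearsed. This holds at every load $\alpha<1$ if the wells are narrow enough and the noise weak enough. It also holds at every noise level if the load is small enough. The wells alone forget in polynomial time, and so does every rotation-equivariant rule that keeps the weights polynomially bounded.

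## 1. Introduction

The weights of an analog network drift. Can the network keep its memories much longer than its synapses keep their values, using only a local law that is the same at every connection?

Dehaene and Vandewalle [1] called a law locally implementable if it adds to the weight matrix $H$ outer products of vectors obtained by propagating signals through $H$. To counter inaccuracies, they supplied a random vector $s$ to the nodes and added the term

$$v_1(H)ss^Tv_2(H)+v_2(H)ss^Tv_1(H), \tag{1}$$

with polynomials $v_1,v_2$. This returns the eigenvalues to prescribed values, but it leaves the eigenvectors free to wander. We prove that no rule of this kind, with isotropic probes and polynomially bounded weights, can prevent that (Theorem 2).

Our main result, Theorem 1, is that one more local ingredient suffices. We give each synapse a potential well at every integer, so that it can count Hebbian increments. The depth of the wells and the noise are fixed, so an isolated synapse loses count at a constant rate. On the global scale, the Hebb matrix of $k<n$ patterns is an integer matrix with $n-k$ zero eigenvalues. For random patterns this multiple eigenvalue serves as a system of parity checks, and (1) serves as its decoder. The memory then lasts for a time exponential in $n$.

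The question is an old one in neuroscience [2]. Horn, Levy and Ruppin [3] maintain memories by activating them at random. Wei and Koulakov [4], whose mechanism is the closest to ours, use unstructured neural noise to stabilize the strengths of stored patterns. Susman, Brenner and Barak [5] find in simulations that imaginary eigenvalues resist synaptic noise. Benna and Fusi [6] use complex synapses against a different disturbance, overwriting, and obtain polynomial lifetimes. Memories built from unreliable components go back to Taylor [7], but they need an encoder and hard-wired parity checks. We know of no earlier proof of an exponential lifetime for Hebbian weights at linear load and constant synaptic noise. Here the encoder is Hebb's rule, and nothing is wired in.

The model has restrictions. Propagation is exact. As in any Hebb matrix, the off-diagonal weights use order $\sqrt n$ levels, and the noise is constant relative to one level. We work with a discrete-time realization and make no attempt at good constants.

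## 2. Theory

### 2.1. The rule and the main theorem

We write $|x|$ for the Euclidean norm, $\|X\|$ for the operator norm, and $\|X\|_F$ for the norm of the inner product $\langle X,Y\rangle=\operatorname{tr}X^TY$.

The $k$ patterns are independent and uniform in $\{\pm1\}^n$. Each is presented once, at an arbitrary nonrandom time. Let $J_t=\sum\xi\xi^T$, summed over the patterns presented up to step $t$. Let $P_t$ be the orthogonal projection onto their span, and put $Q_t=I-P_t$.

A *potential* is an even $C^2$ function $w$ of period 1 with $a=w''(0)>0$. An example is $-\cos2\pi x$. Put $b=-\min w''>0$, and let $w'[H]$ denote entrywise application of $w'$.

The *probes* $s_t$ are independent and uniform, either on $\{\pm1\}^n$ or on the sphere of radius $\sqrt n$. We use only the following properties:

$$|s|^2=n,\qquad \mathbb E\,ss^T=I,\qquad \mathbb E(x^Ts)^4\le3|x|^4,\qquad \mathbb E\,e^{x^Ts}\le e^{|x|^2/2}. \tag{2}$$

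The *noise* matrices $G_t$ are independent standard Gaussian vectors in the space of symmetric matrices. Their entries have variance 1 on the diagonal and $1/2$ off it. Patterns, probes and noise are independent.

At each step the nodes compute, by $O(\log n)$ propagations,

$$p_t=g(H_t)s_t,\qquad q_t=H_tp_t,\qquad g(x)=\Bigl(1-\bigl(\tfrac{x}{100n}\bigr)^2\Bigr)^{\lceil D\log n\rceil}.$$

With $h=\epsilon/n$ and $H_0=J_0$, the weights follow

$$H_{t+1}=H_t+(J_{t+1}-J_t)-\frac{p_tq_t^T+q_tp_t^T}{2n}-h\,w'[H_t]+\sigma\sqrt h\,G_t. \tag{3}$$

The last two terms are an Euler step for diffusion in the potential $w$, so one unit of synaptic time is $n/\epsilon$ steps. The probe term is an instance of (1). It is an anti-Hebbian step on activity evoked by noise, in the spirit of unlearning [8], and it never changes form or switches off.

Let $K$ be the absolute constant of Lemma 2 below. Define $\alpha_w\in(0,1)$ by

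$$\frac{2K\alpha_w}{(1-\alpha_w)^2}=\log\Bigl(1+\frac ab\Bigr).$$

**Theorem 1.** *For every potential $w$ and every $\eta\in(0,1)$ there are $c_0,C,D>0$ with the following property. Fix $\alpha,\epsilon,\sigma>0$ such that*

$$\alpha\le\alpha_w,\qquad \epsilon(1+\sigma^2)\le c_0,\qquad \sigma^2\sqrt\alpha\le c_0\epsilon^2. \tag{4}$$

*Then there is $c>0$ such that, for all large $n$ and all $k\le\alpha n$, with probability at least $1-e^{-cn}$ the following hold at every step $t\le e^{cn}$:*

*(a) $\|H_t-J_t\|\le C(1+\sigma)\sqrt n$, and every column of $H_t-J_t$ has length at most $\eta\sqrt n$;*

*(b) for every pattern $\xi$ presented so far, all entries of $g(H_t)\xi$ lie in $[-\eta,\eta]$.*

*Moreover, the exact weights can be recovered:*

*(c) if the noise is switched off at a given step $t_0\le e^{cn}$, then at a step $t=t_0+O(n\log n)$, rounding the entries of $H_t$ gives exactly $J_t$ with probability $1-O(1/n)$.*

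Condition (4) covers two regimes.

* **Every load below one.** If $w''$ is a narrow bump minus its mean, then $a/b$ is large and $\alpha_w$ is as close to 1 as we like. Take $\alpha=\alpha_w$, $\epsilon=c_0/2$ and a small constant $\sigma$.
* **Every noise level.** For any $w$ and $\sigma$, take $\epsilon=c_0/(1+\sigma^2)$ and a small constant $\alpha$. The wells may thus be far shallower than the noise.

The geometry behind the theorem is as follows. The probe term removes the part $QZQ$ of an error $Z$, which is the part that raises the rank. An error without such a part cannot be concentrated on a small fraction of the entries of each column. It therefore displaces many synapses that are still in their wells, and these pull it back.

A bound on the total error would not be enough. Changing one bit of a pattern gives another Hebb matrix, which differs from the first in only one row and column. So every column must be controlled at all times. We do this first for an auxiliary process that is an odd function of the noise, and then compare (3) with it.

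### 2.2. Scattered errors raise the rank

We use nets of the sphere and the following standard facts, all in [11].

* An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2L^2}$.
* For a convex $L$-Lipschitz function of independent random signs, the bound is $Ce^{-cx^2/L^2}$ (Talagrand).
* Of two centered Gaussian processes, the one with larger $L^2$ increments has the larger expected supremum (Sudakov–Fernique).
* An $m\times l$ standard Gaussian matrix has expected norm at most $\sqrt m+\sqrt l$.

In this subsection $C$ and $C_0$ are absolute constants, and $n$ is large.

Fix $\alpha\in(0,1)$ and let $\Xi$ be an $n\times k$ matrix of random signs, with $k=\lfloor\alpha n\rfloor$. By [12], its least singular value is at most $x(\sqrt n-\sqrt{k-1})$ with probability at most $(Cx)^{n-k+1}+e^{-cn}$. A net bounds the largest one. So with probability at least $1-e^{-cn}$,

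$$\text{all singular values of }\Xi\text{ lie in }[\sqrt{\gamma n},\,8\sqrt n],\qquad \gamma=(1-\alpha)^2/C. \tag{5}$$

The same bounds then hold for every subset of the columns.

Call a symmetric matrix *$\delta$-scattered* if each column has at most $\delta n$ nonzero entries. We need to separate such matrices from the tangent space of the matrices of rank $k$. Incoherence arguments like that of [9] allow at most order $n/k$ entries per column. The related sketching theorem of [10] concerns sparse sketching matrices and loses a logarithm. We need order $n$ entries per column at rank of order $n$.

**Lemma 1.** *For every $\theta\in(0,1)$ there are $\delta,c>0$ with the following property. Let $Q$ be a fixed orthogonal projection and $\Xi$ an $n\times m$ matrix of random signs, $m\le n$. With probability at least $1-e^{-cn}$, every $\delta$-scattered $X$ with $\|X\|_F=1$ satisfies*

$$\|\Xi^TQXQ\|_F\le C_0\sqrt m\,\|QXQ\|_F+\theta\sqrt n.$$

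*Proof.* It suffices to obtain $C\theta$ in place of $\theta$. Counting supports, the set of these $X$ contains a $\theta$-net $\mathcal N$ of size at most $(3e/\delta\theta)^{\delta n^2}$. Since $\|\Xi\|\le8\sqrt n$ except with exponentially small probability, we need only treat $X\in\mathcal N$.

Put $l=\lceil\theta^2n\rceil$. Split $N=QXQ$ spectrally as $N_1+N_2$, where $N_1$ keeps the $l$ eigenvalues of largest modulus.

*The part $N_2$.* We have $\|N_2\|\le l^{-1/2}$. Hence $\|\Xi^TN_2\|_F$ is a convex $l^{-1/2}$-Lipschitz function of $\Xi$, with mean at most $\sqrt m\|N\|_F$. It exceeds this bound by $\theta\sqrt n$ with probability at most $Ce^{-c\theta^4n^2}$. For small $\delta$ we can sum over $\mathcal N$.

*The part $N_1$.* For $y>0$ let

$$\mathcal T_y=\{N_1\Omega:\ X\in\mathcal N,\ \|N\|_F\le y,\ \Omega\in\mathbb R^{n\times m},\ \|\Omega\|_F\le1\}.$$

The largest value of $\|\Xi^TN_1\|_F$ over these $X$ is $\sup_{\Theta\in\mathcal T_y}\langle\Xi,\Theta\rangle$. We bound it by a variant of the Chevet–Gordon comparison.

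For each $\Theta$ fix a singular value decomposition $U\Sigma V^T$ with $\min(l,m)$ columns. Put $A=U\Sigma$ and $A'=V\Sigma$. The diagonal of $\Sigma$ lists the column lengths of $A$. So for two elements $\Theta,\tilde\Theta$ we have $\|\Sigma-\tilde\Sigma\|_F\le\|A-\tilde A\|_F$, and

$$\|\Theta-\tilde\Theta\|_F\le\|A-\tilde A\|_F+\|(V-\tilde V)\tilde\Sigma\|_F\le2\|A-\tilde A\|_F+\|A'-\tilde A'\|_F.$$

Replace the signs by Gaussians, which costs a factor $\sqrt{\pi/2}$, and apply Sudakov–Fernique. With standard Gaussian matrices $G,G'$ we get

$$\mathbb E\sup\langle\Xi,\Theta\rangle\le C\bigl(\mathbb E\sup\langle G,A\rangle+\mathbb E\sup\langle G',A'\rangle\bigr).$$

Since $\operatorname{tr}\Sigma\le\|N_1\|_F\|\Omega\|_F\le y$, the last expectation is at most $y\,\mathbb E\|G'\|\le2y\sqrt m$.

Next, $A=\Theta V$ has the form $QX\Omega'$ with $\|\Omega'\|_F\le1$. Working column by column,

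$$\langle G,A\rangle\le\|G^TQX\|_F\le\max_{|I|\le\delta n}\|G^TQ_I\|,$$

where $Q_I$ consists of the columns of $Q$ indexed by $I$. Each of these norms is 1-Lipschitz in $G$ and has mean at most $\sqrt l+\sqrt{\delta n}$. The expected maximum is therefore at most

$$\sqrt l+\sqrt{\delta n}+\sqrt{2\delta n\log(e/\delta)}\le C\theta\sqrt n$$

for small $\delta$.

Finally, $\sup\langle\Xi,\Theta\rangle$ is convex and 1-Lipschitz in $\Xi$. So it is at most $C(y\sqrt m+\theta\sqrt n)$, except with probability $Ce^{-c\theta^2n}$. Apply this for $y=\theta,2\theta,\dots,\lceil1/\theta\rceil\theta$. ∎

**Lemma 2.** *There is an absolute constant $K$ such that for every $\alpha\in(0,1)$ there are $\delta,c>0$ with the following property. Let $Q$ project onto the orthogonal complement of $\lfloor\alpha n\rfloor$ random patterns. With probability at least $1-e^{-cn}$, every $\delta$-scattered $X$ satisfies*

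$$\|QXQ\|_F^2\ge e^{-K\alpha/(1-\alpha)^2}\,\|X\|_F^2.$$

*Proof.* Put $x=8C_0^2\alpha/\gamma$ and $L=\lceil2x\rceil$. Split the patterns into groups $\Xi_1,\dots,\Xi_L$ of at most $2\alpha n/L$ columns. Let $Q^{(j)}$ project onto the orthogonal complement of the first $j$ groups. Since $\Xi_j$ is independent of $Q^{(j-1)}$, we may assume the conclusion of Lemma 1 for each such pair. We also assume (5).

Let $\|X\|_F=1$ and $N^{(j)}=Q^{(j)}XQ^{(j)}$. The matrix $\Pi=Q^{(j-1)}-Q^{(j)}$ projects onto the range of $Q^{(j-1)}\Xi_j$. The least singular value of the latter is at least $\sqrt{\gamma n}$, because $Q^{(j-1)}\Xi_jz=\Xi z'$ for some $z'$ extending $z$. Hence

$$\|\Pi N^{(j-1)}\|_F\le\|\Xi_j^TN^{(j-1)}\|_F/\sqrt{\gamma n},$$

and Lemma 1 gives

$$\|N^{(j)}\|_F^2\ge\|N^{(j-1)}\|_F^2-2\|\Pi N^{(j-1)}\|_F^2\ge\Bigl(1-\frac xL\Bigr)\|N^{(j-1)}\|_F^2-\frac{4\theta^2}{\gamma}.$$

Thus $\|N^{(L)}\|_F^2\ge e^{-2x}-4L\theta^2/\gamma$. This is at least $e^{-3x}$ for small $\theta$. ∎

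### 2.3. Regaining convexity

Add patterns that are never presented, until there are $\lfloor\alpha_wn\rfloor$. From now on the patterns are fixed, and they satisfy (5) and the conclusion of Lemma 2 for the load $\alpha_w$. Constants $C$ may depend on $w$, but not on $\alpha,\epsilon,\sigma,\eta$ or $c_0$. We take $c_0$ small in terms of $w$ and $\eta$, and then $n$ large.

Put $\rho=1-(1+a/b)^{-1/2}$. Then $\rho<a/(a+b)$, so

$$\kappa=\tfrac12\bigl(a-\rho(a+b)\bigr)>0.$$

The map $X\mapsto Q_tXQ_t$ is an orthogonal projection, and $\|Q_tXQ_t\|_F\ge\|QXQ\|_F$. So for every $t$ and every $\delta$-scattered $X$,

$$\|X-Q_tXQ_t\|_F^2\le\rho\|X\|_F^2. \tag{6}$$

Choose $\ell>0$ with $w''\ge a-\kappa$ on $[-\ell,\ell]$. Decreasing $\eta$ if necessary, assume $4\eta^2\le\delta\ell^2$. On symmetric matrices define

$$W(X)=\sum_{i,j}w(X_{ij})+2(a+b)\sum_j\bigl(|Xe_j|-\eta\sqrt n\bigr)_+^2,\qquad F=\nabla W.$$

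The second sum is only a device for the proof. The map $F$ is odd, and $F(X)=w'[X]$ whenever all columns of $X$ have length at most $\eta\sqrt n$.

**Lemma 3.** *There is $B=B(w)$ such that, for all $t$ and all symmetric $X,X'$, with $\Delta=X-X'$ and $N=Q_t\Delta Q_t$,*

$$\|F(X)-F(X')\|_F\le B\|\Delta\|_F,$$
$$\langle F(X)-F(X'),\Delta\rangle\ge\kappa\|\Delta\|_F^2-B\|\Delta\|_F\|N\|_F.$$

*Proof.* The function $z\mapsto(|z|-\eta\sqrt n)_+^2$ is convex and has a 2-Lipschitz gradient. This gives the first claim. Its Hessian is at least $I$ where $|z|\ge2\eta\sqrt n$.

At a point $X''$ of the segment from $X'$ to $X$, call an index $j$ *long* if $|X''e_j|\ge2\eta\sqrt n$. Let $S$ be the set of pairs $(i,j)$ with neither index long and $|X''_{ij}|>\ell$. It has at most $4\eta^2n/\ell^2\le\delta n$ elements in each column. So the restriction $\Delta_S$ of $\Delta$ to $S$ is $\delta$-scattered, and (6) gives

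$$\|\Delta_S\|_F^2=\langle\Delta_S-Q_t\Delta_SQ_t,\Delta\rangle+\langle\Delta_S,N\rangle\le\|\Delta_S\|_F\bigl(\sqrt\rho\,\|\Delta\|_F+\|N\|_F\bigr).$$

Hence $\|\Delta_S\|_F^2\le\rho\|\Delta\|_F^2+3\|\Delta\|_F\|N\|_F$.

Now consider the second derivative of $W$ along the segment. By the symmetry of $\Delta$, the second sum in $W$ contributes at least $(a+b)\Delta_{ij}^2$ for each pair with a long index. So almost everywhere the second derivative is at least

$$(a-\kappa)\|\Delta\|_F^2-(a+b)\|\Delta_S\|_F^2\ge\kappa\|\Delta\|_F^2-3(a+b)\|\Delta\|_F\|N\|_F.$$

Integrating along the segment gives the second claim. ∎

### 2.4. Stabilization of an odd process

Put $u_t=Q_ts_t$. We will approximate the probe term by the linear map

$$\Gamma_tX=\frac{u_tu_t^TN+Nu_tu_t^T}{2n},\qquad N=Q_tXQ_t.$$

It is self-adjoint on symmetric matrices, with $\langle\Gamma_tX,X\rangle=|Ns_t|^2/n$. Therefore $0\preceq\Gamma_t\preceq I$, and

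$$\|\Gamma_tX\|_F^2\le\frac{|Ns_t|^2}{n}\le\|N\|_F^2,\qquad \|X-\Gamma_tX\|_F^2\le\|X\|_F^2-\frac{|Ns_t|^2}{n}. \tag{7}$$

Using the same probes and noise as in (3), define

$$Y_{t+1}=Y_t-\Gamma_tY_t-hF(Y_t)+\sigma\sqrt h\,G_t,\qquad Y_0=0. \tag{8}$$

One step of (8) takes the difference $\Delta=X-X'$ of two states to

$$\Delta^+=\Delta-\Gamma_t\Delta-h\bigl(F(X)-F(X')\bigr).$$

Expand the square, and use (7), Lemma 3 and $hB^2\le\kappa$. With $N=Q_t\Delta Q_t$ this gives

$$\|\Delta^+\|_F^2\le(1-\kappa h)\|\Delta\|_F^2+4Bh\|\Delta\|_F\|N\|_F-\frac{|Ns_t|^2}{n}. \tag{9}$$

We first show that the probes remove $N$ quickly, much as in the randomized Kaczmarz method [13]. Put $\mathcal M_tX=Q_{t+1}(X-\Gamma_tX)Q_{t+1}$ and $m=1000n$.

**Lemma 4.** *For each $t$, with probability at least $1-e^{-n}$, the map $\mathcal M_{t+m-1}\cdots\mathcal M_t$ has norm at most $1/e$ with respect to $\|\cdot\|_F$.*

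*Proof.* Let $\Phi_j^0=Q_{j+1}$ and $\Phi_j^1=Q_{j+1}(I-u_ju_j^T/n)Q_j$. Both are contractions. Since $Q_{j+1}Q_j=Q_{j+1}$,

$$\mathcal M_jX=\tfrac12\Phi_j^1X(\Phi_j^0)^T+\tfrac12\Phi_j^0X(\Phi_j^1)^T.$$

Expanding the product, its norm is at most $\mathbb E_\iota\|\Phi^\iota\|$. Here $\iota$ is uniform in $\{0,1\}^m$, and $\Phi^\iota$ is the ordered product of the $\Phi_j^{\iota_j}$.

Follow a fixed unit vector through this product. Let $y$ be its current image, multiplied by $Q_j$. By (2) and the Paley–Zygmund inequality, $(s_j^Ty)^2\ge|y|^2/4$ with conditional probability at least $3/16$. So with conditional probability at least $3/32$, step $j$ multiplies the squared length by at most $1-1/(4n)$.

The number of such steps dominates a binomial variable. By Hoeffding's inequality it is at least $17n$, except with probability $e^{-11n}$. The final length is then at most $1/8$. A $\frac12$-net of size $5^n$ gives $\mathbb P(\|\Phi^\iota\|>1/4)\le e^{-9n}$. Since $\mathbb E_\iota\|\Phi^\iota\|\le\frac14+\mathbb P_\iota(\|\Phi^\iota\|>\frac14)$, Markov's inequality finishes the proof. ∎

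Fix a horizon $T$. Call the probes *good* if the conclusion of Lemma 4 holds for all $t\le T$. A product of $l$ consecutive maps $\mathcal M_t$ within the horizon then has norm at most $3e^{-l/m}$.

**Lemma 5.** *Let the probes be good. Let two solutions of the recursion (8) have the same noise from step $j$ on. Let $\Delta_l$ be their difference at step $j+l\le T$, and $N_l=Q_{j+l}\Delta_lQ_{j+l}$. Then*

$$\|\Delta_l\|_F\le2e^{-\kappa hl/4}\|\Delta_0\|_F,\qquad \|N_l\|_F\le\bigl(3e^{-l/m}+C\epsilon e^{-\kappa hl/4}\bigr)\|\Delta_0\|_F.$$

*Proof.* From (9) and from the definition of $\mathcal M_t$,

$$\|\Delta_{l+1}\|_F\le(1-\kappa h/2)\|\Delta_l\|_F+2Bh\|N_l\|_F,$$
$$\|N_{l+1}-\mathcal M_{j+l}N_l\|_F\le Bh\|\Delta_l\|_F.$$

Divide throughout by $\|\Delta_0\|_F$. Since $hm=1000\epsilon$, we may assume $\kappa h/4\le1/(2m)$. Suppose that the first claim holds for all lags less than $l$. Then

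$$\|N_l\|_F\le3e^{-l/m}+6Bh\sum_{i<l}e^{-(l-1-i)/m}e^{-\kappa hi/4}\le3e^{-l/m}+C\epsilon e^{-\kappa hl/4},$$

and the same holds for smaller lags. Consequently

$$\|\Delta_l\|_F\le e^{-\kappa hl/2}+2Bh\sum_{i<l}e^{-\kappa h(l-1-i)/2}\|N_i\|_F\le(1+C\epsilon)e^{-\kappa hl/4}.$$

As $\epsilon\le c_0$, this closes the induction. ∎

We now pass from contraction to concentration, a standard step for Markov processes [14]. Oddness supplies what concentration alone would not give, namely the mean.

**Lemma 6.** *There is $C_1=C_1(w)$ such that, except with probability $(T+1)(n+3)e^{-\alpha n}$, all $t\le T$ satisfy*

$$\|Y_t\|\le C_1\sigma\sqrt n,\qquad \max_i|Y_te_i|\le C_1\sqrt{c_0n}. \tag{10}$$

*Proof.* Condition on good probes. Change $G_0,\dots,G_{t-1}$ one at a time, and use Lemma 5 and the Cauchy–Schwarz inequality. This shows that $Y_t$ is a Lipschitz function of the noise, with constant at most

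$$\sigma\Bigl(4h\sum_le^{-\kappa hl/2}\Bigr)^{1/2}\le C\sigma.$$

In the same way $Q_tY_tQ_t$ is Lipschitz with constant $C\sigma\sqrt\epsilon$. Both are odd functions of the noise, so both have mean zero.

Apply Gaussian concentration to their bilinear forms, with nets in $\mathbb R^n$ and in the range of $P_t$. That range has dimension at most $\alpha n$. Each of the $n+2$ bounds

$$\|Y_t\|\le C\sigma\sqrt n,\qquad\|Q_tY_tQ_t\|\le C\sigma\sqrt{\epsilon n},\qquad|P_tY_te_i|\le C\sigma\sqrt{\alpha n}$$

then fails with probability at most $e^{-\alpha n}$.

Each row of the matrix of presented patterns has squared length at most $\alpha n$. So (5) gives $|P_te_i|^2\le\alpha/\gamma$. Therefore

$$|Y_te_i|\le|P_tY_te_i|+\|Y_t\|\,|P_te_i|+\|Q_tY_tQ_t\|\le C\sigma(\sqrt\alpha+\sqrt\epsilon)\sqrt n.$$

By (4), both $\sigma^2\alpha$ and $\sigma^2\epsilon$ are at most $c_0$. ∎

### 2.5. Return to the local rule

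We take $D=4(200/\gamma)^2$, so that $0\le g\le n^{-4}$ on $[\gamma n/2,65n]$. We drop the index $t$ where no confusion can arise.

**Lemma 7.** *Let $H=J_t+Z$ with $\|Z\|\le r\sqrt n$, where $n^{-1}\le r\le n^{1/4}$. Put $U=g(H)$, $V=Hg(H)$, $E_1=U-Q$ and $E_2=V-QZQ$. Then $\|U\|\le1$, $\|V\|\le r\sqrt n$, and*

$$\|E_1\|\le Cr/\sqrt n,\qquad\|E_1\|_F\le Cr\sqrt\alpha,\qquad\|E_2\|_F\le Cr^2\sqrt{\alpha n}.$$

*Proof.* By (5) and Weyl's inequality, $H$ has $\operatorname{rank}Q$ eigenvalues in $[-r\sqrt n,r\sqrt n]$. Its other eigenvalues lie in $[\gamma n/2,65n]$. This gives the bounds on $U$ and $V$.

Let $\hat Q$ be the spectral projection of the first group. On that group $0\le1-g\le Cr^2(\log n)/n$. So, uniformly in $r$,

$$\|U-\hat Q\|=o(r/\sqrt n),\qquad\|V-H\hat Q\|=o(r^2).$$

Since $\|J\hat Q\|=\|(H-Z)\hat Q\|\le2r\sqrt n$, we have $\|P\hat Q\|\le Cr/\sqrt n$. The projections $\hat Q$ and $Q$ have equal rank, so $\|\hat Q-Q\|=\|P\hat Q\|$. Also $\hat Q-Q$ has rank at most $2\alpha n$. It follows that

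$$H\hat Q-QZQ=(\hat Q-Q)J(\hat Q-Q)+(\hat Q-Q)Z\hat Q+QZ(\hat Q-Q)$$

has norm at most $Cr^2$ and rank at most $5\alpha n$. The Frobenius bounds follow from $\|X\|_F\le\sqrt{\operatorname{rank}X}\,\|X\|$. ∎

*Proof of Theorem 1(a).* Put

$$Z_t=H_t-J_t,\qquad\Delta_t=Z_t-Y_t,\qquad v_t=\|\Delta_t\|_F^2,\qquad\zeta=\sqrt{c_0}\,\epsilon.$$

Let $\nu$ be the first step at which (10) fails or $v_t>\zeta^2n$. For $t<\nu$,

$$\|Z_t\|\le R\sqrt n\ \text{ with }R=C_1\sigma+\zeta,\qquad\max_i|Z_te_i|\le C\sqrt{c_0n}\le\eta\sqrt n. \tag{11}$$

So it suffices to show that $\nu>T$ with high probability.

*One step.* Let $t<\nu$ and condition on the past. Since $J_t$ has integer entries, $w'[H_t]=w'[Z_t]=F(Z_t)$. Let $r$ be as in Lemma 7 and put $\mu=r^2\sqrt\alpha$. Subtracting (8) from (3) gives $\Delta_{t+1}=\Delta_t^+-f$, where $f$ is the symmetric part of

$$\frac1n\bigl(E_1ss^TV+Qss^TE_2\bigr).$$

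We have $\|f\|_F\le r|E_1s|+|E_2s|/\sqrt n$. So $\|f\|_F^2$ is bounded by a positive semidefinite quadratic form in $s$ of trace at most $C\mu^2$.

The matrix $X=\Delta_t^++\Gamma_t\Delta_t$ does not depend on $s$, and $\|X\|_F\le2\sqrt{v_t}$. Moreover

$$\langle X,f\rangle=\frac1n\,s^T(VXE_1+E_2XQ)s.$$

By Lemma 7, the matrix of this form has nuclear norm at most $C\mu\sqrt{v_t/n}\le C\mu\zeta$. Taking the absolute value of its symmetric part, we can bound $|\langle X,f\rangle|$ by a positive semidefinite form with at most that trace.

With $N=Q\Delta_tQ$, (7) gives $2\langle\Gamma_t\Delta_t,f\rangle\le|Ns|^2/(2n)+2\|f\|_F^2$. For small $c_0$ we also have

$$4Bh\sqrt{v_t}\,\|N\|_F\le\frac{\kappa h}{2}v_t+\frac{\|N\|_F^2}{4n}.$$

Expand $\|\Delta_t^+-f\|_F^2$ and combine these estimates with (9):

$$v_{t+1}\le\Bigl(1-\frac{\kappa h}2\Bigr)v_t+\frac{\|N\|_F^2}{4n}-\frac{|Ns|^2}{2n}+s^TMs. \tag{12}$$

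Here $M\succeq0$ is determined by the past, and $\operatorname{tr}M\le C\mu(\zeta+\mu)$.

*Exponential moments.* Take $r=R$. By (4), $\mu\le C\zeta^2$. Hence

$$\operatorname{tr}M\le C\zeta^3=C\sqrt{c_0}\,\epsilon\zeta^2\le\kappa\epsilon\zeta^2/8\le1/8.$$

With $z$ a standard Gaussian vector, (2) gives

$$\mathbb E\,e^{2s^TMs}=\mathbb E\,e^{2z^TM^{1/2}s}\le\mathbb E\,e^{2z^TMz}=\det(I-4M)^{-1/2}\le e^{4\operatorname{tr}M}.$$

With $x=\|N\|_F^2/n\le1/3$, it also gives

$$\mathbb E\,e^{-|Ns|^2/n}\le1-x+\tfrac32x^2\le e^{-x/2}.$$

By (12) and the Cauchy–Schwarz inequality,

$$\mathbb E\bigl[e^{v_{t+1}}\mid\text{past}\bigr]\le\exp\Bigl(v_t-\frac{\kappa\epsilon}{2n}v_t+\frac{\kappa\epsilon\zeta^2}{4}\Bigr)\le e^{v_t}+3e^{\zeta^2n/2}.$$

For the last inequality, distinguish whether or not $v_t\ge\zeta^2n/2$.

Thus $\mathbb E\,e^{v_{\min(T,\nu)}}\le1+3Te^{\zeta^2n/2}$. By Markov's inequality and Lemma 6,

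$$\mathbb P(\nu\le T)\le(3T+1)e^{-\zeta^2n/2}+(T+1)(n+3)e^{-\alpha n}.$$

Take $T=\lceil2e^{cn}\rceil$ with $c$ small, and add the probability that the patterns violate (5) or Lemma 2. ∎

*Proof of Theorem 1(b).* Let $t<\nu$. Write $\xi=J_tz$ with $Q_tz=0$. By (5), $|z|\le1/(\gamma\sqrt n)$. Then

$$g(H)\xi=U(H-Z)z=E_2z-E_1Zz-QZz.$$

The first two terms have length at most $CR^2\sqrt\alpha\le C\zeta^2$. By (11) and (4), entry $i$ of the third has modulus at most

$$\bigl(|Ze_i|+\|Z\|\,|Pe_i|\bigr)|z|\le C(\sqrt{c_0}+R\sqrt\alpha)\le C\sqrt{c_0}.$$

The sum is at most $\eta$ for small $c_0$. ∎

*Proof of Theorem 1(c).* All the arguments above remain valid when $G_t$ is replaced by 0 for $t\ge t_0$. From then on, zero is a solution of (8). Put $l=\lceil Ch^{-1}\log n\rceil$ with $C$ large. By Lemma 5, good probes and (10) imply $\|Y_t\|_F\le n^{-1/2}$ for $t_0+l\le t\le T$. Add the failure of this bound to the definition of $\nu$. The event $\nu\le T$ is still exponentially unlikely.

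For $t_0+l\le t<\nu$, use (12) with $r=(n^{-1/2}+\sqrt{v_t})/\sqrt n$. Now $\mu\le2(v_t+1/n)/n\le C\zeta^2$, so

$$\operatorname{tr}M\le C\zeta\mu\le\frac{\kappa h}{4}\Bigl(v_t+\frac1n\Bigr).$$

Taking expectations in (12), we obtain

$$\mathbb E[v_{t+1};\,t+1<\nu]\le\Bigl(1-\frac{\kappa h}4\Bigr)\mathbb E[v_t;\,t<\nu]+\frac{\kappa h}{4n}.$$

At $t=t_0+2l$ this gives $\mathbb E[v_t;\,t<\nu]\le2/n$. Hence $\|Z_t\|_F<1/2$ with probability $1-O(1/n)$. ∎

### 2.6. Both ingredients are needed

In the next theorem no new patterns are presented, $0<h\le1$, and $d_T(J,J')$ is the total variation distance between the laws of $H_T$ started from $J$ and from $J'$. When it is small, no readout can tell the two memories apart.

**Theorem 2.** *(a) Let $H_{t+1}=\Psi_t(H_t)+\sigma\sqrt h\,G_t$. Suppose that the random maps $\Psi_t$ are independent of each other and of the noise, and that $\Psi_t(OHO^T)$ has the law of $O\Psi_t(H)O^T$ for every rotation $O$. Let $\beta$ be the probability, starting from $J$, that $\|\Psi_t(H_t)\|>\Lambda$ for some $t<T$. Then for every rotation $O$,*

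$$d_T(J,OJO^T)\le2\beta+\frac{\pi\Lambda\sqrt n}{\sigma\sqrt{hT}}.$$

*(b) Omit the probe term from (3). Then for symmetric integer matrices $J,J'$ with entries in $[-n,n]$,*

$$d_T(J,J')\le C(w,\sigma)\,\frac{n^3}{\sqrt{hT}}.$$

Part (a) covers every stabilizer (1) with isotropic probes, whatever the degrees of $v_1$ and $v_2$.

*Proof.* (a) We rotate slowly in time, as Mermin–Wagner arguments [15] do in space. Replace $\Psi_t(H)$ by 0 whenever its norm exceeds $\Lambda$. This preserves the hypothesis and changes each of the two laws by at most $\beta$.

Choose a rotation $S$ whose $T$-th power is $O$, with $\|S-I\|_F\le\pi\sqrt n/T$. The chain $H_t'=S^tH_tS^{-t}$ starts from $J$. At step $T$ it has the law of the original chain started from $OJO^T$. Its transitions are those of the original chain, with $\Psi_t$ replaced by $S\Psi_tS^{-1}$.

This replacement shifts the mean of each Gaussian step by at most $2\pi\Lambda\sqrt n/T$ in Frobenius norm. By the chain rule, the relative entropy of the two chains started from $J$ is at most $2\pi^2\Lambda^2n/(\sigma^2hT)$. Pinsker's inequality gives the claim.

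(b) The entries on and above the diagonal are independent scalar chains. Let $L=\lceil1/h\rceil$, and let $x_t$ be one of them, started from $x$. The process $x_t+1-t/L$ starts from $x+1$ and ends at $x_L$. Its drift differs from the true drift by at most $Ch$ per step. So the laws after $L$ steps from $x$ and from $x+1$ have relative entropy at most $C(w,\sigma)$. They therefore overlap in a mass of at least some $\omega=\omega(w,\sigma)>0$.

By periodicity these two laws are translates of each other. For two copies at integer distance, the Mineka coupling [16] then changes the difference in each block of $L$ steps by $+1$ or $-1$, each with probability $\omega/2$, and otherwise leaves it unchanged. Started within distance $2n$, this walk avoids zero for $j$ blocks with probability $O(n/\sqrt{\omega j})$. Sum over the entries. ∎

The order of the exponent in Theorem 1(a) cannot be improved.

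**Theorem 3.** *Under the hypotheses of Theorem 1, and for patterns satisfying (5), the first step at which the bounds (a) fail has expectation $e^{O(n)}$.*

*Proof.* Let $\mathbf 1$ be the all-ones vector, $z_t=e_1^TZ_t\mathbf 1$ and $r=C(1+\sigma)$. While (a) holds, $|z_t|\le n$. Consider a block of $\lceil1/h\rceil$ steps. During it the wells change $z_t$ by $O(n)$.

While (a) holds, Lemma 7 shows that each probe changes $z_t$ by an amount whose expected modulus is at most

$$\frac{|Ue_1|\,|V\mathbf 1|+|Ve_1|\,|U\mathbf 1|}{2n}\le r.$$

This remains true if we condition on all the noise. So with conditional probability at least $1/2$, the probes contribute $O(n)$ up to the end of the block or the failure of (a).

The noise contributes a Gaussian variable of variance at least $\sigma^2n/2$. It exceeds any fixed multiple of $n$ with probability $e^{-O(n)}$. Hence (a) fails in each block with conditional probability at least $e^{-O(n)}$. ∎

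### 2.7. Application to associative memory

The memory of [1] is the network $\dot x=-x+Af(x)$, where $f$ clips each coordinate to $[-1,1]$. Its ideal weight matrix is $\lambda P-\tau Q$, with $\lambda>1$ and $\tau>0$. From the noisy weights, the nodes can apply by propagation the matrix

$$A_t=\lambda I-(\lambda+\tau)\,g(H_t).$$

**Corollary.** *In Theorem 1 take $\eta<(\lambda-1)/(\lambda+\tau)$. With probability at least $1-e^{-cn}$, for all $t\le e^{cn}$,*

$$\|A_t-(\lambda P_t-\tau Q_t)\|=O(n^{-1/2}),$$

*and every pattern presented so far is, without a single wrong bit, the output of an asymptotically stable equilibrium of the network with matrix $A_t$.*

*Proof.* The first claim follows from Theorem 1(a) and Lemma 7. By Theorem 1(b), $\xi_i(A_t\xi)_i\ge\lambda-(\lambda+\tau)\eta>1$ for all $i$. So $f$ equals $\xi$ near $x=A_t\xi$, and there the dynamics is $\dot x=-(x-A_t\xi)$. ∎

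The repair needs no recall, so a pattern that is never used is kept as well as any other. New patterns can be added by Hebb's rule at any time, up to the load $\alpha$, while the repair continues. We make no claim about spurious states. It remains open to find the largest load for a given noise level, and to decide whether the result survives noisy propagation or a bounded number of synaptic levels.
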